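# On the existence of continuous, globally convergent iterations for generalized Nash problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The exact penalty scheme of Facchinei and Pang for generalized Nash equilibrium problems (GNEPs) presupposes an iteration whose limit points solve a nonsmooth Nash problem. We prove that such an iteration exists for continuous, player-convex problems on fixed compact convex strategy sets of total dimension at least three. It is a single map, without memory and jointly continuous in the data and the current point, and its iterates converge for every such problem and every starting point. A map of the same kind converges to generalized stationary points of the GNEP, with no constraint qualification. Both results follow from a theorem on arbitrary families of Kakutani fixed point problems in dimension at least three. We prove existence only and give no rate of convergence.

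**Key words:** (Generalized) Nash equilibrium problem, Penalty function, Global convergence, Fixed point.

## 1 Introduction

We study Generalized Nash Equilibrium Problems (GNEPs) of the form

$$
\begin{array}{ll}\text{minimize}_x&\theta_{\rm I}(x,y)\\ \text{subject to}&x\in X,\ \ g^{\rm I}(x,y)\le0\end{array}
\qquad\text{and}\qquad
\begin{array}{ll}\text{minimize}_y&\theta_{\rm II}(x,y)\\ \text{subject to}&y\in Y,\ \ g^{\rm II}(x,y)\le0\end{array}
\tag{1}
$$

where

- $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ are fixed nonempty compact convex sets;
- $\theta_{\rm I}$ and the $m_1$ components of $g^{\rm I}$ are continuous on $X\times Y$ and convex in $x$;
- $\theta_{\rm II}$ and the $m_2$ components of $g^{\rm II}$ are continuous on $X\times Y$ and convex in $y$.

We assume no differentiability, monotonicity or constraint qualification. All proofs carry over to any finite number of players. The data $p=(\theta_{\rm I},\theta_{\rm II},g^{\rm I},g^{\rm II})$ form a metric space $\mathcal P$ under the uniform distance. Norms of vectors are Euclidean.

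Facchinei and Pang [7] proposed to replace a GNEP by an ordinary Nash problem with exact penalty terms. In the variant that keeps $X$ and $Y$ as constraints, this problem is

$$
\min_{x\in X}\ \theta_{\rm I}(x,y)+\rho_{\rm I}\|g^{\rm I}(x,y)_+\|
\qquad\text{and}\qquad
\min_{y\in Y}\ \theta_{\rm II}(x,y)+\rho_{\rm II}\|g^{\rm II}(x,y)_+\|.
\tag{2}
$$

Their scheme is built around an iteration $z^{k+1}=\mathcal A[z^k]$, where $z=(x,y)$. They postulate, as Assumption 3.1, that from any starting point all its limit points solve the penalized problem. Later work has sharpened the conditions for exactness and developed related schemes [1, 5, 6, 12]. For general player-convex problems, the convergence theory still takes the solution of the subproblems for granted. We ask whether the map $\mathcal A$ exists.

The question needs some care. For a single problem one may send every point to a solution chosen in advance. If an iteration counter is allowed, one may search finer and finer grids. Neither device resembles the usual fixed point methods, in which the next iterate is one continuous function of the data and of the current iterate. We therefore look for

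$$
z^{k+1}=\mathcal A(p,z^k),\qquad \mathcal A\ \text{jointly continuous}. \tag{3}
$$

Such a map cannot simply head for a selected solution, because solutions cannot be selected continuously. The minimizer of $px$ over $[0,1]$ already jumps at $p=0$.

Much of what is known about convergence in all games is negative. It is impossible for uncoupled dynamics [9]. The analogous problem of price adjustment cannot be solved by iterations that use only finitely many derivatives [15]. There are also games whose full equilibrium set cannot be made a stable global attractor [14, 17]. On the positive side, the global Newton method and related path-following processes converge for generic data, and they either restrict the starting point or keep it in memory [10, 16]. The results closest to ours concern finite games. Convergent continuous dynamics are constructed for one game at a time in [2, 14], and Wang [18] obtains updates that can be evaluated in polynomial time. We know of no published result that combines (3) with convergence for all games and all starting points.

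Since (1) may have no solution, we must also say what the iterates should converge to. We use the target proposed in [7], stated here relative to $X$ and $Y$ and without derivatives.

**Definition 1.** A point $(x,y)\in X\times Y$ is a *generalized stationary point* of (1) if one of the following conditions holds for the first player, and one of the analogous conditions holds for the second.

1. $g^{\rm I}(x,y)\le0$, and there is a nonzero $(\mu_0,\mu)\ge0$ such that $\mu^Tg^{\rm I}(x,y)=0$ and $x$ minimizes $\mu_0\theta_{\rm I}(\cdot,y)+\mu^Tg^{\rm I}(\cdot,y)$ over $X$.
2. $x$ minimizes $\|g^{\rm I}(\cdot,y)_+\|$ over $X$, and the minimum is positive.

The first condition is the Fritz John condition. For differentiable data and interior points of $X\times Y$, the definition agrees with Definition 1 of [7].

We prove that, if $\dim(X\times Y)\ge3$, there is an iteration (3) that always converges to a solution of (2), and another that always converges to a generalized stationary point of (1). In both cases the whole sequence converges. The reason is general. On a compact convex set of dimension at least three, any family of problems that can be *written* as a continuous family of fixed point problems can also be *solved* by a continuous fixed point iteration (Theorem 1). The negative results above do not apply, because our map uses global information about all the players and we do not claim that the solution set is stable.

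## 2 Generalized stationary points as fixed points

Let $P$ be a metric space and $Z$ a compact convex set of finite dimension $n\ge1$. A set-valued map $\Gamma$ from $P\times Z$ to $Z$ is a *Kakutani family* if its graph is closed and its values are nonempty and convex. Its set of fixed points,

$$\operatorname{Fix}\Gamma=\{(p,z):z\in\Gamma(p,z)\},$$

is closed. For instance, the product of the two best reply maps of (2) is a Kakutani family with $P=\mathcal P\times(0,\infty)^2$. The best reply maps of (1) need not form one. Definition 1 repairs this defect.

**Proposition 1.** The generalized stationary points of (1) are the fixed points of a Kakutani family with $P=\mathcal P$ and $Z=X\times Y$. In particular, they always exist.

*Proof.* Let $\Gamma_{\rm I}(p,y)$ be the set of $x\in X$ that satisfy condition 1 or 2. Suppose first that Slater's condition holds, that is, $g^{\rm I}(\hat x,y)<0$ for some $\hat x\in X$. Then $\Gamma_{\rm I}(p,y)$ is the solution set of the first player, by the Karush–Kuhn–Tucker theorem.

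If Slater's condition fails, there is a nonzero $\mu\ge0$ with $\mu^Tg^{\rm I}(\cdot,y)\ge0$ on $X$ [8]. Every feasible point then satisfies condition 1 with $\mu_0=0$. Hence $\Gamma_{\rm I}(p,y)$ is the set of all minimizers of $\|g^{\rm I}(\cdot,y)_+\|$ over $X$. In both cases the set is nonempty and convex.

Let $(p^k,x^k,y^k)\to(p,x,y)$ with $x^k\in\Gamma_{\rm I}(p^k,y^k)$. Each $x^k$ minimizes the corresponding constraint violation, and therefore so does $x$. This gives $x\in\Gamma_{\rm I}(p,y)$ if Slater's condition fails at $(p,y)$. If it holds there with the point $\hat x$, it also holds at $(p^k,y^k)$ for large $k$. For any $x'$ feasible at $(p,y)$ and any $t\in(0,1]$, the point $(1-t)x'+t\hat x$ is feasible at $(p^k,y^k)$ for large $k$. Comparing it with $x^k$, and letting $k\to\infty$ and then $t\to0$, shows that $x$ is optimal. Thus $\Gamma_{\rm I}$ has closed graph.

Define $\Gamma_{\rm II}$ in the same way and take $\Gamma=\Gamma_{\rm I}\times\Gamma_{\rm II}$. Existence follows from Kakutani's theorem. △

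From now on $E\subset P\times Z$ is a closed set that contains $\operatorname{Fix}\Gamma$ for some Kakutani family $\Gamma$, and $M=(P\times Z)\setminus E$. Every section $E_p=\{z:(p,z)\in E\}$ is nonempty. Apart from this fact, we use $\Gamma$ only through the next proposition.

**Proposition 2.** Identify $Z$ with the closed unit ball of $\mathbb R^n$ by a homeomorphism. There is a continuous map $v:M\to\mathbb R^n$ such that $\|v\|=1$ everywhere and $v(p,z)=-z$ whenever $\|z\|=1$.

*Proof.* We first work in the original set $Z$. For $(p,z)\in M$ there is a vector $d$ with $d^T(z'-z)>0$ for all $z'\in\Gamma(p,z)$. The same $d$ works in a neighborhood of $(p,z)$, and the condition is convex in $d$. A partition of unity gives a continuous choice $d(p,z)$. Let $f(p,z)$ be the projection of $z+d(p,z)$ onto $Z$. Then $f(p,z)\ne z$, because $d(p,z)$ is not in the normal cone of $Z$ at $z$.

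Now transfer $f$ to the ball. On the sphere we have $z^T(f-z)<0$. Choose a continuous $\beta:M\to[0,1]$ that equals $1$ on the sphere and $0$ where $z^T(f-z)\ge0$. The vector $(1-\beta)(f-z)-\beta z$ never vanishes, and we let $v$ be its normalization. △

## 3 Construction of the iteration

In this section $Z$ is the unit ball and $n\ge3$. The trajectories of $v$ may cycle. We shall modify $v$ so that they are diverted along a space-filling curve until they arrive at $E_p$. Searching along such a curve is an old idea [4]. The difficulty is to do it with an autonomous field that has no zero outside $E$ and is continuous in $p$.

The basic device moves a trajectory sideways and later moves it back. This is the mirror principle of Wilson's plugs [19]. Between the two moves the trajectory may enter a second device, then a third, and so on, as in Kuperberg's insertion of a plug into itself [13]. If the nesting never ends, the trajectory is never moved back. We arrange that every infinite nesting leads to a point of $E_p$. A device that is only partly switched on still undoes its own move, so the devices can be switched on and off continuously as $p$ varies.

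We first decide where the devices go. Put $L=100n$. Let $\kappa\in(0,1/100]$ be a constant, depending only on $n$, that is fixed in the proof of Proposition 5. Give $P\times Z$ the sum metric. Let $r(p,z)$ be the largest $\epsilon\in[0,1/4]$ such that the open ball of radius $\epsilon$ about $(p,z)$ lies in $M$ and any two values of $v$ on it differ by at most $\kappa$. The function $r$ is 1-Lipschitz and vanishes exactly on $E$.

Let $U$ be a maximal set of unit vectors at mutual distance at least $\kappa$. Let $\gamma$ be a continuous map of an oriented circle onto $Z$. A *scale* is a number $2^{-j}$ with $j=0,1,\dots$. A *site* $c$ has a scale $\delta_c$, a direction $u_c\in U$, a position $s_c$ on the circle, and a center $z_c=\gamma(s_c)$. For each scale $\delta$ and each direction we introduce finitely many sites, of two kinds.

- *Relay sites.* Divide the circle into finitely many, and at least two, half-open arcs whose images under $\gamma$ have diameter at most $\delta$. Each arc $I_c=[s',s_c)$ gives a site.
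- *Entry sites.* Take a maximal set of points at mutual distance at least $\delta$ in $\{z:\|z\|\le1-6n\delta\}$. Each point is the center of a site, whose position is any preimage of that point.

The site $c$ is *active* at $p$ if

$$4L\delta_c\le r(p,z_c)\le32L\delta_c\quad\text{and}\quad\|v(p,z_c)-u_c\|\le3\kappa .$$

It is *fully active* if these inequalities hold with $7L,17L,2\kappa$ in place of $4L,32L,3\kappa$. Let $P_c$ be the closed set of parameters at which $c$ is active, and discard the sites with $P_c=\emptyset$. Choose a continuous $\alpha_c:P\to[0,1]$ that is $1$ where $c$ is fully active and $0$ outside $P_c$. The definition of $r$ gives the following covering property.

**(C)** Let $(p,z)\in M$. Take the scale $\delta$ with $8L\delta\le r(p,z)<16L\delta$ and a direction within $\kappa$ of $v(p,z)$. Every site with this scale and direction whose center is within $\delta$ of $z$ is fully active at $p$.

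Set $K_c=\{z\in Z:\|z-z_c\|\le L\delta_c\}$. Then

$$
3L\delta_c\le r\le33L\delta_c\quad\text{and}\quad\|v-u_c\|\le4\kappa\qquad\text{on }P_c\times K_c. \tag{4}
$$

There are finitely many sites of each scale, so the closed sets $P_c\times K_c$ form a locally finite family in $M$. Two sites are *neighbors* if these sets intersect. Since scales are powers of two, (4) shows that neighbors satisfy

$$
\delta_{c'}\le8\delta_c\quad\text{and}\quad\|u_{c'}-u_c\|\le8\kappa. \tag{5}
$$

In particular, each site has finitely many neighbors.

Draw an *edge* $c\to c'$, with tail $c$ and head $c'$, whenever $c'$ is a relay site, $c'$ is a neighbor of $c$, and $s_c\in I_{c'}$. The resulting graph is countable and does not depend on $p$. It has no loops, and no edge enters an entry site.

**Proposition 3.** Fix $p\in P$.

(a) Every fully active site is the start of an infinite path of fully active sites. No path of active sites repeats a site.

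(b) Let $c_0\to c_1\to\cdots$ be an infinite path of active sites. The union of the sets $K_c$, over all $c$ reachable from $c_k$ through active sites, shrinks to a point of $E_p$ as $k\to\infty$.

(c) If $\cdots\to c_1\to c_0$ is an infinite path of active sites, then $K_{c_k}$ shrinks to a point of $E_p$.

*Proof.* Given a fully active site $c$, apply (C) at $z_c$. The relay site with the resulting scale and direction whose arc contains $s_c$ is fully active, and there is an edge from $c$ to it. This proves the first part of (a).

The set $\{s:\gamma(s)\notin E_p\}$ is a proper open subset of the circle. By (4), it contains the closure of $I_{c'}$ for every active relay site $c'$. Along a path of active sites, the positions therefore increase strictly within one component $(s_*,s^*)$ of this set. This proves the rest of (a).

By (4), only finitely many active sites have their position in a given compact subarc of $(s_*,s^*)$. The positions thus tend to $s^*$ in (b) and to $s_*$ in (c). Finally, for an active site $c$, the set $K_c$ lies within distance $r(p,\gamma(s_c))$ of $\gamma(s_c)$. Both $\gamma(s_*)$ and $\gamma(s^*)$ belong to $E_p$, so (b) and (c) follow. △

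A trajectory moving forward through the graph must sometimes try several edges, because it does not know which are fully active. A trajectory that starts inside infinitely many nested devices moves backward, and it must eventually stop making such trials. We reconcile the two requirements by letting each trajectory carry a *label* in $\Lambda=[0,1]^{n-2}$.

A *box* is a product of nondegenerate compact intervals. Its *core* is the concentric box whose sides are three fifths as long. A *link* $e$ over an edge is given by two boxes $A_e,B_e\subset\Lambda$. We write $\lambda_e:A_e\to B_e$ for the bijection that is increasing and affine in each coordinate. An *itinerary* is a sequence of links $e_k$ over consecutive edges, together with labels $\ell_k\in A_{e_k}$ such that $\ell_{k+1}=\lambda_{e_k}(\ell_k)$.

**Proposition 4.** One can choose finitely many links over each edge, and call each link either *ordinary* or *special*, so that the following statements hold.

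(a) The boxes $B_e$ of the links entering a site are pairwise disjoint. If $e$ is ordinary, then $A_e$ is disjoint from $A_{e'}$ for every other link $e'$ leaving the same site.

(b) An itinerary indexed by the negative integers contains only finitely many special links.

(c) Take an infinite path that starts at an entry site and repeats no site, and a label $\ell_0$ in the core of $\Lambda$. There is an itinerary over this path that starts with $\ell_0$ and has every $\ell_k$ in the core of $A_{e_k}$.

*Proof.* It is enough to treat $\Lambda=[0,1]$, since in higher dimension all boxes can be multiplied by $[0,1]^{n-3}$.

Number the sites by positive integers. A *route* is a path $c_0\to\dots\to c_k$ without repetition, with $k\ge1$, in which $c_1,\dots,c_{k-1}$ have smaller numbers than $c_0$ and $c_k$ has a larger one. Finitely many routes start at each site. Every infinite path without repetition splits into consecutive routes.

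The *symbols* are the routes and, as separate objects, the edges that leave relay sites. The tail and head of a route are defined to be those of its first edge. Each site is then the tail or head of finitely many symbols.

A *cylinder of order $m$* is the closed interval of numbers in $[0,1]$ whose base 5 expansion begins with a given word of $m$ digits from $\{1,3\}$. Distinct cylinders of the same order are disjoint. A cylinder contained in one of lower order lies in its core. Assign to each symbol $\sigma$ its own digit position. A label *shows* $\sigma$ if it lies in a cylinder with digit 3 in that position, and it *hides* $\sigma$ if it lies in a cylinder with digit 1 there.

Let $Q_\sigma$ be the set of labels that show $\sigma$ and hide every other symbol with the same head or the same tail. Let $T_c$ be the set of labels that hide every edge symbol with tail $c$. For an entry site, $T_c=[0,1]$. Each of these sets is a finite union of disjoint cylinders, which we call its components.

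For each edge symbol $\sigma$ and each component $A$ of $Q_\sigma$, introduce an ordinary link over $\sigma$ with $A_e=B_e=A$.

For each route $\sigma=(c_0,\dots,c_k)$, choose a cylinder $C_\sigma$ that shows $\sigma$ and the edges $c_i\to c_{i+1}$ with $1\le i<k$, and hides all other symbols whose head or tail is on the route. Take its order larger than the positions of all these symbols. Then $C_\sigma\subset Q_\sigma$. Moreover, $C_\sigma$ lies in the core of a component of $Q_{c_i\to c_{i+1}}$ for $1\le i<k$, and in the core of a component of $T_{c_k}$. For each component $A$ of $T_{c_0}$, introduce a special link over $c_0\to c_1$ with $A_e=A$. Its box $B_e$ is the image of $A$ under the increasing affine map of $[0,1]$ onto $C_\sigma$.

The sets $Q_\sigma$ of distinct symbols with the same head, or with the same tail, are disjoint. The set $T_c$ misses $Q_\sigma$ for every edge symbol with tail $c$. This gives (a).

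After a special link of the route $\sigma$, the label lies in $C_\sigma$. By (a), an itinerary can only continue by ordinary links along the rest of that route. At $c_k$ the label is in $T_{c_k}$, so the next link is special. The tails of successive special links therefore have increasing numbers, and (b) follows.

For (c), split the path into routes. At the start of each route use its special link whose box contains the current label, and then use the ordinary links along the route. The choice of $C_\sigma$ keeps all labels in the cores. △

We now realize sites and links as subsets of $Z$. The *station* $S_c$ is a rectangular box in $\mathbb R^n$ with positively oriented affine coordinates

$$(a,\eta,\ell)\in[0,1]\times[-1,1]\times\Lambda$$

along its sides. Its $\eta$-axis points in the direction $u_c$. For the links $e$ that leave $c$, fix pairwise disjoint nondegenerate compact intervals $J_e\subset(-1/2,1/2)$.

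The *channel* $N_e$ of a link over $c\to c'$ is a smoothly embedded copy of $[0,3]\times[-1,1]\times\Lambda$, with coordinates $(a,\tau,\xi)$, made of three parts:

- the part $a\le1$ is the box $[0,1]\times J_e\times A_e$ of $S_c$;
- the part $1\le a\le2$ is called the *tube* of $e$;
- the part $a\ge2$ is the box $[0,1]\times[-1,1]\times B_e$ of $S_{c'}$.

Both identifications are increasing and affine in each coordinate. Passing through the channel with $\xi$ fixed thus changes a label by $\lambda_e$. We call the $\eta$ and $\tau$ directions *vertical*. A station is active when its site is. A link, with its channel and tube, is active when both of its sites are.

**Proposition 5.** For a suitable $\kappa$ depending only on $n$, the stations and channels can be placed, independently of $p$, with the following properties.

(a) The station $S_c$ and the channels leaving $c$ lie in $K_c\cap\operatorname{int}Z$.

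(b) For every $p$, the active stations are pairwise disjoint, and so are the active tubes. An active tube meets the active stations only in its two end faces.

(c) In a channel leaving $c$, the vertical unit vector is within $8\kappa$ of $u_c$. It is constant near each end of the tube.

(d) The station of an entry site $c$ has thickness at most $\delta_c$ in the direction $u_c$, and its other sides have length $10\delta_c$. Its center is $z_c+\beta_cu_c$ with $2\delta_c\le\beta_c\le3\delta_c$.

*Proof.* Call two sites *close* if they have a common neighbor. By (5), close sites have scales within a factor 64 and directions within $16\kappa$. The distance between their centers is at most a constant, depending only on $n$, times either scale. The directions are $\kappa$-separated, and the centers of entry sites of a given direction and scale $\delta$ are $\delta$-separated. Hence at most $\nu$ entry sites are close to any given site, where $\nu$ depends on $n$ but not on $\kappa$. Fix $\kappa$ so that $16\cdot640\,n\nu\kappa<1$.

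Take the entry sites one after another. For each, place a flat $(n-1)$-dimensional cube of side $10\delta_c$, orthogonal to $u_c$ and centered at $z_c+\beta_cu_c$. The cube of a close site has diameter at most $640n\delta_c$, so $u_c^Tz$ varies on it by at most $16\cdot640\,n\kappa\delta_c$. Some $\beta_c\in[2\delta_c,3\delta_c]$ therefore avoids all earlier cubes of close sites.

For each relay site, choose a point of $\operatorname{int}Z$ at distance less than $\delta_c$ from $z_c$ that avoids the cubes and points of the other close sites. Each site is close to finitely many others. We can thus thicken the cubes and points to stations so that the stations of distinct close sites are disjoint. Entry stations lie within $5n\delta_c$ of $z_c$, relay stations lie within $\delta_c$ of $z_c$, and all lie in $\operatorname{int}Z$.

Next take the links one after another. For $e$ over $c\to c'$, the tube must join the face $\{1\}\times J_e\times A_e$ on $S_c$ to the face $\{0\}\times[-1,1]\times B_e$ on $S_{c'}$. On any station these faces are pairwise disjoint, by the choice of the $J_e$ and by Proposition 4(a). Join the centers of the two faces by a smooth curve $q:[1,2]\to\operatorname{int}Z$ that continues the $a$-coordinate lines of the two stations near its ends and otherwise avoids the stations of all neighbors of $c$.

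Such a curve can be found in the interior of $K_c$. Indeed, the segment between the two centers lies within $6n\delta_c$ of $z_c$. The obstacles are finitely many disjoint boxes of diameter at most $80n\delta_c$, and the curve can go around each box that the segment meets.

Let $u(a)$ move smoothly from $u_c$ to $u_{c'}$ along the shorter great circle arc, staying constant near the ends. Since $n\ge3$, general position [11] lets us perturb $q$ away from its ends so that

- $q$ is an embedding;
- $q'(a)$ is never parallel to $u(a)$;
- $q$ misses each earlier curve whose link has a neighbor of $c$ as its tail and is active together with $e$ at some $p$.

There are finitely many such earlier curves. They already miss the two end faces of $e$, and $q$ misses their end faces.

Complete $(q'(a),u(a))$ smoothly to a positively oriented basis by vectors $b_1(a),\dots,b_{n-2}(a)$ that point along the label axes near both ends. This is possible because the set of positive completions is connected. The tube is the image of

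$$
(a,\tau,\xi)\mapsto q(a)+\epsilon_0(a)\,\tau\,u(a)+\sum_{i=1}^{n-2}\epsilon_i(a)\,(\xi_i-\tfrac12)\,b_i(a).
$$

The smooth positive widths $\epsilon_i$ match the two faces near the ends. They fall to a small value within a short part of the straight end pieces, where the basis is constant. By the tubular neighborhood theorem, this gives an embedding in any prescribed neighborhood of the curve and its two faces.

Each tube has to be separated from finitely many objects, so all these separations can be achieved together. Objects that are active at the same $p$ and belong to sites that are not neighbors lie in disjoint sets $K_c$. This proves (a)–(d). △

We can now define the field. There is a locally Lipschitz $w:M\to\mathbb R^n$ such that

$$
\|w-v\|\le13\kappa, \tag{6}
$$

and such that $w(p,\cdot)$ is the vertical unit vector on all stations and channels active at $p$. To see this, note that by local finiteness and Proposition 5(b), at most one station and one tube matter near any point of $M$. By Proposition 5(c) and (4), their vertical vector extends to a smooth local field that satisfies (6). Where none matters, take a constant value of $v$. A locally Lipschitz partition of unity glues these local fields.

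Fix three smooth functions:

- $\varphi$ on $[0,3]$, zero near the ends and equal to $2$ on $[1/5,14/5]$;
- $\chi$ on $[-1,1]$, zero near the ends and equal to $1$ on $[-1/2,1/2]$;
- $\psi$ on $\Lambda$, zero near the boundary and equal to $1$ on the core.

Write the vertical unit vector on $N_e$ as $\omega_e\partial_\tau$, with $\omega_e>0$. The field $F_e=\omega_e\chi'(\tau)\psi(\xi)\varphi(a)\partial_a$, extended by zero outside $N_e$, is smooth. For $e$ over $c\to c'$ put $\alpha_e=\alpha_c\alpha_{c'}$, and define

$$W(p,z)=w(p,z)+\sum_e\alpha_e(p)F_e(z).$$

The sum is locally finite on $M$.

Call the parts $\tau\le-1/2$ and $\tau\ge1/2$ of a channel its lower and upper *gates*. For fixed $p$, the gates of the active channels are pairwise disjoint. In a station, the entering channels have disjoint labels and have their gates in $|\eta|\ge1/2$, while the leaving channels occupy disjoint intervals $J_e$ in $|\eta|<1/2$. Outside the active gates, $W=w$. In a gate of an active link $e$, the coordinate $\tau$ increases, $\xi$ is constant, and

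$$
\frac{da}{d\tau}=\alpha_e(p)\,\psi(\xi)\,\chi'(\tau)\,\varphi(a). \tag{7}
$$

In particular $W$ never vanishes. By (6), it points strictly inward on the sphere.

Finally, set $V=rW/\|W\|$ on $M$ and $V=0$ on $E$. The iteration is

$$
\mathcal A(p,z)=\Phi_1(p,z),\qquad\text{where }\Phi_t\text{ is the forward flow of }\dot z=V(p,z). \tag{8}
$$

## 4 Convergence of the iteration

**Theorem 1.** Let $P$ be a metric space, let $Z$ be a compact convex set of finite dimension $n\ge3$, and let $E\subset P\times Z$ be closed. The following statements are equivalent.

(i) $E$ contains the fixed points of a Kakutani family.

(ii) There is a continuous map $\mathcal A:P\times Z\to Z$ such that, for every $p$, the fixed points of $\mathcal A(p,\cdot)$ are exactly the points of $E_p$, and every sequence $z^{k+1}=\mathcal A(p,z^k)$ converges to a point of $E_p$.

In (ii), $\mathcal A$ can be taken to be the time-one map of a semiflow that is jointly continuous in $(t,p,z)$ and all of whose trajectories converge.

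*Proof.* If (ii) holds, take $\Gamma=\{\mathcal A\}$. Conversely, assume (i), identify $Z$ with the unit ball, and define $\mathcal A$ by (8).

On $M$ the field $V$ is continuous, and it is locally Lipschitz in $z$, locally uniformly in $p$. It points inward on the sphere. Along its trajectories $|\dot r|\le r$ almost everywhere, so they stay in $M$ and exist for all $t\ge0$. Hence $\Phi$ is well defined and continuous for $(p,z)\in M$. The bound

$$\|\Phi_t(p,z)-z\|\le(e^t-1)\,r(p,z)$$

gives continuity at the points of $E$, which are fixed.

The fields $V$ and $W$ have the same oriented trajectories in $M$. It remains to show that, for fixed $p$, every maximal forward trajectory of $W$ converges to a point of $E_p$. This also excludes fixed points of $\mathcal A$ outside $E$. All stations and channels below are active at $p$. By local finiteness, a trajectory meets only finitely many of them in a compact time interval.

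*Step 1: calls.* A trajectory *calls* the link $e$ when it is at a point $(a,-1,\xi)$ of the bottom face of $N_e$. By (7), the lower gate then moves $a$ to a value $a'$, by the flow of $\dot a=\varphi(a)$ for time $\alpha_e(p)\psi(\xi)$. The trajectory next starts to climb the vertical segment from $\tau=-1/2$ to $\tau=1/2$.

If $a'<2$, this segment meets no gate of another channel. If $a'\ge2$, it lies in the station at the head of $e$. There it crosses, one after another and from bottom to top, the leaving channels whose box $A_{e'}$ contains the current label. The resulting calls are the *subcalls* of the given call.

Define *complete* calls inductively: a call is complete if it has no subcalls or if all its subcalls are complete. A complete call thus involves finitely many nested calls. It ends at $(a,1,\xi)$, directly above the point where it began. Indeed, by induction each subcall puts the trajectory back on the same vertical segment, and by (7) the upper gate then undoes the lower one. The same induction shows that during a complete call of $e$ the trajectory stays in channels whose tails are reachable from the tail of $e$ through active sites.

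*Step 2: a trajectory with an incomplete call converges.* An incomplete call has a first incomplete subcall. We obtain an infinite sequence of incomplete calls, of links $e_0,e_1,\dots$ over a path $c_0\to c_1\to\cdots$. The sites are distinct by Proposition 3(a), so the times of these calls exhaust the interval of existence of the trajectory. After the call of $e_k$, the trajectory stays in channels whose tails are reachable from $c_k$. By Propositions 5(a) and 3(b), it converges to a point of $E_p$.

*Step 3: a trajectory through a free point has an incomplete call.* Say that a point is *free* if it lies in no channel, except possibly on a top face. Suppose that a trajectory passes through a free point and that all its later calls are complete.

Let $\zeta$ be the trajectory of $w$ from that point. Since $w$ is vertical on the channels, $\zeta$ can enter a channel only through its bottom face. The trajectory of $W$ follows $\zeta$ up to such an entry, makes a complete call, and rejoins $\zeta$ on the top face. That point is again free: it could lie inside another channel only if the whole vertical segment below it did. Consequently, the trajectory of $W$ passes through every free point of $\zeta$.

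We claim that $\zeta$ reaches a point with $1-\|z\|\ge r(p,z)$. While $1-\|z\|<r(p,z)$, the definition of $r$, Proposition 2 and (6) show that $w$ is within $14\kappa$ of $-z/\|z\|$. Hence $1-\|z\|$ grows at rate at least $1/2$. This cannot continue for all time, since $r\le1/4$. Nor can it continue until $\zeta$ ceases to exist at a finite time, since then $r\to0$. This proves the claim.

At such a point, (C) gives a fully active entry site $c$ whose center is within $\delta_c$ of the point. On $K_c$ we have $\|w-u_c\|\le17\kappa\le0.17$. By Proposition 5(d), $\zeta$ reaches the level of the bottom face of $S_c$ after advancing at most $4\delta_c$ in the direction $u_c$. Meanwhile it drifts sideways by less than $\delta_c$. It therefore hits that face within $2\delta_c$ of its center, with $a\in[1/5,4/5]$ and with a label $\ell_0$ in the core of $\Lambda$. No channel enters $S_c$, so this point is free and the trajectory of $W$ passes through it.

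Proposition 3(a) gives an infinite path of distinct, fully active sites starting at $c$. Let $(e_k,\ell_k)_{k\ge0}$ be the itinerary over it given by Proposition 4(c). As the trajectory climbs $S_c$, it calls $e_0$. Here $\alpha_{e_0}(p)=1$ and $\psi=1$, so the lower gate adds exactly $2$ to $a$. The trajectory is now in the next station, at $\eta=-1/2$, with the same station coordinate $a$ and with label $\ell_1$. It therefore makes a subcall of $e_1$, which makes a subcall of $e_2$, and so on. The call of $e_0$ involves infinitely many nested calls, contrary to its completeness.

*Step 4: the remaining trajectories converge.* We are left with a trajectory that meets no free point and whose calls are all complete. Its initial point lies below the top face of one or two channels. If there are two, the point is in a station, and we choose the channel that leaves this station. Denote the chosen link by $e_{-1}$. As in Step 1, the trajectory reaches the top face of $N_{e_{-1}}$.

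That point is not free. It must therefore lie in the station at the tail of $e_{-1}$, between the gates of a channel $N_{e_{-2}}$ that enters this station. The trajectory goes on to the top face of $N_{e_{-2}}$, which it reaches with the same coordinate $\xi$. Repeating the argument, we obtain an itinerary $\dots,e_{-2},e_{-1}$ of active links. Its sites are distinct, so these passages exhaust the interval of existence.

By Proposition 4(b), the link $e_{-k}$ is ordinary for all large $k$. When the trajectory is on the top face of such a channel, its label lies in $A_{e_{-k}}$. By Proposition 4(a), the label lies in the box of no other link leaving that station. The trajectory thus makes no call before it reaches the top face of $N_{e_{-k-1}}$, and it stays in that channel until then. By Propositions 5(a) and 3(c), it converges to a point of $E_p$. △

We return to the GNEP. The first statement below supplies the map postulated in Assumption 3.1 of [7], for the penalization (2).

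**Corollary 1.** Under the assumptions of Section 1, let $\dim(X\times Y)\ge3$. For each of the following tasks there is an iteration on $X\times Y$, jointly continuous in the data and the current point, that performs the task from every starting point.

1. Converge to a solution of (2), for all $p\in\mathcal P$ and all $\rho_{\rm I},\rho_{\rm II}>0$. Here the penalty parameters count as data.
2. Converge to a generalized stationary point of (1), for all $p\in\mathcal P$. The limit solves (1) whenever both players satisfy Slater's condition there.
3. Converge to a solution of (1), for all $p$ in which $g^{\rm I}=g^{\rm II}=g$ is jointly convex and $g<0$ at some point of $X\times Y$.

*Proof.* For the first task apply Theorem 1 to the best reply maps of (2). For the second use Proposition 1 and its proof. For the third, let $\Gamma(p,x,y)$ be the set of minimizers of $\theta_{\rm I}(x',y)+\theta_{\rm II}(x,y')$ over $\{(x',y')\in X\times Y:g(x',y')\le0\}$. The Slater argument of Proposition 1 shows that $\Gamma$ is a Kakutani family. Varying $x'$ and $y'$ separately shows that its fixed points solve (1). △

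Neither of the exceptional cases in Definition 1 can be avoided by a continuous iteration, even on solvable problems. Take $X=[0,1]$ and $Y=[0,1]^2$.

Let the first player minimize $-x$ subject to $px\le0$, with $p\in[0,1]$, and let the second minimize $\|y\|^2$. For $p>0$ the only solution is the origin. If the limit points of $\mathcal A$ are solutions for these $p$, Brouwer's theorem forces the origin to be fixed. By continuity it is also fixed at $p=0$, where it is a Fritz John point but not a solution.

Next let both objectives be zero, and give the first player the constraint $(y_1-p)^2(y_1-p+1)^2\le0$, with $p\in[0,2]$. Every such problem has a solution. The feasible triples $(p,x,y)$ form two disjoint compact sets, one over $[0,1]$ and one over $[1,2]$. By Browder's theorem [3], the fixed points of a continuous $\mathcal A$ contain a connected set that meets both $p=0$ and $p=2$. Some fixed point is therefore infeasible.

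Theorem 1 is not specific to coupled constraints. Applied to the best reply map and to the projection of $z-F(z)$ onto $Z$, it gives the following.

**Corollary 2.** Fix a format of finite games whose space of mixed profiles has dimension at least three. There is a dynamic on this space, in discrete or in continuous time, that is jointly continuous in the payoffs and the profile, rests exactly at the Nash equilibria, and converges to one of them from every profile in every game. The same holds for the variational inequalities defined by continuous maps $F$, with the uniform distance, on a fixed compact convex set of dimension at least three. △

Among finite games with at least two players and at least two actions for each, only the $2\times2$ format is excluded. In general, if $n=2$, all our results hold after one auxiliary variable in $[0,1]$ is added and $\Gamma$ is replaced by $\Gamma\times\{0\}$. We do not know whether this variable is needed.

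## 5 Conclusions

For continuous, player-convex problems on fixed compact convex strategy sets of total dimension at least three, the inner iteration assumed in the exact penalty approach exists. It needs no memory and depends continuously on the data. In the same setting, generalized stationary points can be reached from every starting point by such an iteration, while solutions in general cannot. This gives a precise sense in which the target proposed in [7] is the appropriate one. Theorem 1 also identifies all closed targets that can be reached in this way.

The construction is not a practical method. It uses a modulus of continuity of the field $v$, it follows a space-filling curve, and it comes with no bound on the number of iterations. Its consequence for theory is that, in this setting, an impossibility theorem for equilibrium iterations must require something beyond continuity, absence of memory and convergence. Locality, decentralization, stability and speed are the natural candidates. The planar case and the case of unbounded strategy sets are not settled here.
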